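# The Weak-Recovery Threshold of Active LoRA Fine-Tuning from Fresh Candidates in a Solvable Attention Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels a rank-one LoRA update needs before it starts to align with its target, when the learner chooses which sequences to label. We work in the effective fine-tuning channel of the softmax attention model of Duranthon, Boncoraglio and Zdeborová, with Gaussian tokens of dimension $D$, fixed sequence length and positive effective noise. Each label is spent on one of $K=D^{\gamma+o(1)}$ fresh candidates. We prove that the weak-recovery threshold over all adaptive learners, in labels per dimension, is
$$\min\{\alpha_{\rm pas},\ \alpha_0(1-e^{-\tau/(2\gamma)})\}.$$
Here $\alpha_{\rm pas}$ is the threshold without selection, and $\alpha_0,\tau$ are explicit constants of the channel. The second term is attained in polynomial time, and it is the smaller one when the noise is small or $\gamma$ is large. Subpolynomially many candidates cannot bring the threshold below $\min\{\alpha_{\rm pas},\alpha_0\}$, while superpolynomially many bring it to zero. Below the threshold we obtain the exact power of $D$ at which the best overlap decays.

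## 1 Introduction

Low-rank adaptation (LoRA) [1] is often used when unlabeled sequences are plentiful and labels are scarce. Duranthon, Boncoraglio and Zdeborová [2] model this situation by an attention layer pre-trained on $\Theta(D^2)$ sequences and adapted, at rank one, on $\Theta(D)$ sequences. They propose labeling the candidates on which the frozen attention is closest to uniform, and show that this lowers the effective noise seen by empirical risk minimization. They present this rule as a static stand-in for adaptive protocols.

Adaptive protocols face an obstacle in this model. The labels are even in the LoRA direction, so nothing can be learned until their number crosses a threshold. Before that point the learner appears to have no estimate with which to choose sequences. We ask whether selection can move the threshold at all, and in particular whether a corpus as large as the pre-training set is enough.

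Such a corpus turns out to lie at the critical scale. Selection among $K$ candidates amplifies a tiny overlap at a rate proportional to $\log K$, and the squared overlap has to grow from $1/D$ to order one. The relevant parameter is therefore $\log K/\log D$.

**Contributions.** In the model of Section 2, where each candidate is offered once:

1. We determine the weak-recovery threshold for every polynomial number of candidates. The lower bound covers all selection rules and estimators, with no computational restriction.
2. We determine the decay exponent of the optimal overlap below the threshold.
3. We give a polynomial-time procedure that attains this exponent and recovers weakly above $\alpha_0(1-e^{-\tau/(2\gamma)})$.
4. We bound the operator norm of the posterior covariance under an adaptive design. The main device is a set of auxiliary labels, which replaces the leave-one-out arguments that adaptivity breaks.

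**Further related work.** Without selection, weak-recovery thresholds were studied for generalized linear models in [3, 4, 5] and for sequence models in [6]. High-dimensional analyses of data selection [7, 8, 9] concern pools proportional to the dimension, and [10] studies online selection schedules. Worst-case active regression for single-index models is treated in [11, 12], without sharp constants.

The closest work in spirit is on non-linear bandits, where the learner designs its queries freely. There, noisy power iteration amplifies a small overlap [13], and the burn-in cost is bounded through differential equations, up to logarithmic factors [14]. In our problem the whole effect lies in the constant. Bounding the growth of an overlap step by step also appears in [15].

We borrow three further ideas: the control of a covariance through TAP equations [16], the second-moment bound on posterior overlaps [17], and the covariance update of Bayesian online learning [18].

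**Notations.** We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The uniform law on the unit sphere of $\mathbb R^D$ is $\pi$. The relation $a\lesssim b$ means $a\le b(\log D)^{C}$. A quantity is *negligible* if it is $O(D^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 2 A sequential model for active LoRA fine-tuning

**Model architecture:** a sequence $X\in\mathbb R^{T\times D}$ has independent $\mathcal N(0,1)$ entries, with $T\ge2$. The target update is $w^*=\sqrt D\,w$ with $w\sim\pi$, and we set $\chi=Xw$. With $\sigma$ the row-wise softmax, the label is
$$y'=\sigma(z^*+\chi\chi^\top-I_T)X .$$

**Pre-training:** as in the effective description of [2], each sequence carries two symmetric $T\times T$ matrices, independent of $X$ and $w$. The frozen pre-activation $z$ is visible and its target $z^*$ is hidden. Independently over sequences and over $a\le b$,
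$$\begin{pmatrix}z^*_{ab}\\ z_{ab}\end{pmatrix}\sim\mathcal N\left(0,(1+\delta_{ab})\begin{pmatrix}\Delta/2+Q_0&M\\ M&Q\end{pmatrix}\right).$$
Here $\Delta$ is the label noise and $Q_0,Q,M$ are the pre-training order parameters. The residual $z^*-(M/Q)z$ is independent of $z$, with off-diagonal variance
$$\Delta_*=\Delta/2+Q_0-M^2/Q .$$
We assume $\Delta_*>0$.

Since $X$ has rank $T$, the label determines the attention matrix. This in turn determines its symmetric argument up to a multiple of $\mathbf 1\mathbf 1^\top$. Let $\Pi$ project symmetric matrices orthogonally to $\mathbf 1\mathbf 1^\top$. Given $X$ and $z$, observing $y'$ is equivalent to observing
$$y=\Phi(\chi)+\xi,\qquad \Phi(\chi)=\Pi(\chi\chi^\top),\tag{1}$$
where $\xi$ is isotropic Gaussian on the range of $\Pi$, with variance $2\Delta_*$ per coordinate.

**Active fine-tuning:** at each step $t=1,\dots,n$ the learner receives $K$ fresh independent candidates. It selects one, $X_t$, and observes its label $y_t$. It knows the model, may randomize, and may use everything it has seen. At the end it outputs a unit vector $\hat w$.

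**Measured performances:** the overlap is $o_w=|\hat w\cdot w|$. With $n=\lfloor\alpha D\rfloor$, let $\alpha_{\rm act}$ be the infimum of the $\alpha$ for which some learner has $\limsup_D\mathbb E\,o_w^2>0$. Let $\alpha_{\rm pas}$ be its value for $K=1$.

**Asymptotic limit:** $D\to\infty$ with $T,\Delta_*,\alpha$ fixed and $\log K/\log D\to\gamma$. A constant labeling ratio gives $\gamma=0$. A corpus of $\Theta(D^2)$ sequences gives $\gamma=1$.

**Comments and limitations:** we take the effective channel as our model and do not derive it from pre-training. If the learner knows the extensive-rank target, (1) is exact with $\Delta_*=\Delta/2$. We fix the norm of $w^*$, whereas [2] draws it Gaussian. The lower bounds do not cover a learner that returns to candidates it has passed over. Results 1 and 2 use only that $\Phi$ is an even polynomial and that the matrix $\Lambda$ below is nonzero. With adjusted truncation levels they also cover linear attention and real phase retrieval with Gaussian noise ($T=\tau=1$).

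## 3 Asymptotic characterization of active LoRA

**Channel parameters:** for $\chi\sim\mathcal N(0,I_T)$ and $y$ given by (1), define
$$\Gamma(y)=\mathbb E[\chi\chi^\top-I_T\mid y],\qquad\Lambda=\mathbb E\,\Gamma(y)^2,\qquad\lambda=\operatorname{Tr}\Lambda .$$
We have $\lambda>0$ because $y$ is correlated with $\chi\chi^\top$. Set
$$\alpha_0=\frac1\lambda,\qquad\tau=\frac{\lambda}{\|\Lambda\|}\in[1,T],\qquad\alpha_\gamma=\alpha_0\big(1-e^{-\tau/(2\gamma)}\big).$$
The constant $\alpha_0$ is the expression given in [6] for the passive message-passing threshold. The constant $\tau$ is an effective number of tokens.

### 3.1 The threshold and the overlap below it

**Result 1 (Threshold).** *In the model of Section 2, for $0<\gamma<\infty$,*
$$\alpha_{\rm act}=\min\{\alpha_{\rm pas},\alpha_\gamma\}.$$
*For every $\alpha>\alpha_\gamma$, Algorithm 1 with suitable constants runs in polynomial time and achieves $o_w\ge c>0$ with probability tending to one. If $\gamma=0$, then $\min\{\alpha_{\rm pas},\alpha_0\}\le\alpha_{\rm act}\le\alpha_{\rm pas}$. If $\gamma=\infty$, then $\alpha_{\rm act}=0$.*

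The last two statements follow from the first by monotonicity in $K$. To describe what happens below the threshold, let
$$\omega(\alpha)=\frac1{1-\alpha/\alpha_0},\qquad d(\alpha)=1-\frac{2\gamma}\tau\log\omega(\alpha).$$
Note that $d(0)=1$ and $d(\alpha_\gamma)=0$.

**Result 2 (Overlap exponent).** *In the same model, let $0<\gamma<\infty$, $0<\alpha<\alpha_{\rm act}$ and $\epsilon>0$. Every learner has $o_w^2\le D^{-d(\alpha)+\epsilon}$ with probability tending to one. Algorithm 1 with suitable constants has $o_w^2\ge D^{-d(\alpha)-\epsilon}$ with probability tending to one.*

The intuition is the growth law
$$\frac{\mathrm d\log o_w^2}{\mathrm d\alpha}\approx 2\log K\cdot\|\Lambda\|\cdot\omega(\alpha).$$
The first factor is the largest squared projection on the current estimate among $K$ candidates. The second comes from placing this projection on the best combination of tokens. The third is the gain from processing each new signal with all earlier labels. Integrating from $o_w^2=1/D$ gives $d(\alpha)$. Appendix A proves that no learner does better, and Appendix B analyzes the algorithm.

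### 3.2 Which term determines the threshold

**Result 3 (Passive threshold).** *For every $\Delta_*>0$ we have $\alpha_{\rm pas}\ge1/(T(T+1))$. Moreover $\alpha_{\rm pas}\ge\alpha_0$ whenever*
$$3\lambda(\lambda+2)\ge T(T+1)(T+2)(T+3).\tag{2}$$
*As $\Delta_*\to0$, $\Lambda\to(T+1)I_T$, and (2) holds for all small enough $\Delta_*$.*

The proof is in Appendix C. Thus $\alpha_{\rm act}=\alpha_\gamma<\alpha_{\rm pas}$ for every $\gamma\in(0,\infty)$ at small noise, and for all large $\gamma$ at any noise.

## 4 Consequences and applications

### 4.1 Static rules and small pools

A rule that looks only at $z$, such as that of [2], leaves the law of $(X,y)$ unchanged. It helps empirical risk minimization, but it does not affect the threshold. Result 1 extends this limitation to rules that use the tokens and all past labels. With $K=D^{o(1)}$ fresh candidates, none recovers below $\min\{\alpha_{\rm pas},\alpha_0\}$.

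### 4.2 A corpus as large as the pre-training set

For $\gamma=1$ and under (2), selection saves at least a fraction $e^{-\tau/2}$ of the labels. Letting $\Delta_*\to0$ after $D\to\infty$ gives
$$\alpha_{\rm act}\to\frac{1-e^{-T/(2\gamma)}}{T(T+1)} .$$

| | $\gamma\to0$ | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| $T=2$ | 0.167 | 0.144 | 0.105 | 0.066 |
| $T=3$ | 0.083 | 0.079 | 0.065 | 0.044 |

At any noise, $\alpha_{\rm act}\sim1/(2\gamma\|\Lambda\|)$ as $\gamma\to\infty$. Pre-training quality thus enters $\alpha_0$ through the trace of $\Lambda$, and the large-pool threshold through its top eigenvalue.

### 4.3 An optimal selection procedure

Let $e$ be a top unit eigenvector of $\Lambda$. Let $\hat\Gamma$ be a bounded, Lipschitz, symmetric, mean-zero approximation of $\Gamma$ in $L^2$. Let $\bar s=(1+o(1))\sqrt{2\log K}$ be the mean of the maximum of $K$ standard Gaussians.

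A *round* of size $b$ with unit direction $u$ labels $b$ sequences, each maximizing $e^\top Xu$ among its candidates. It returns
$$\Psi=\big(bD\,\mathbb E|\hat\Gamma e|^2\big)^{-1/2}\sum_{i\le b}(I-uu^\top)X_i^\top\hat\Gamma(y_i)e .$$
It also records $G_i$, which is $X_i$ with the coordinate $e^\top X_iu$ replaced by a fresh standard Gaussian.

> **Algorithm 1: Active fine-tuning from a cold start.**
>
> **Input:** the budget $\alpha$ and small constants $\eta,\beta,\varepsilon$.
>
> 1. Draw $u\sim\pi$. Three times, run a round of size $\eta D$ and set $u\leftarrow\Psi/|\Psi|$. Set $A=I_D$.
> 2. Split $(\alpha-5\eta)D$ labels into blocks of size $\beta D$. In each block start from $h=0$. For $j=0,1,\dots$, run a round of size (B.2), then set $h\leftarrow h+(1+\eta)^{j/2}\Psi$ and $u\leftarrow Ah/|Ah|$.
> 3. After each block set $A\leftarrow A+AHA$, where $H=D^{-1}\sum_{i\in\rm block}G_i^\top\hat\Gamma(y_i)G_i$.
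> 4. After each round of step 2, estimate $(u\cdot w)^2$ by (A.3) from $\sqrt D$ unselected labels. If the estimate exceeds $\varepsilon^2/\bar s^2$, run one last round of size $\eta D$ and output $\Psi/|\Psi|$. If this never happens, output the last $u$.

## 5 Conclusions

In this model selection can lower the number of labels needed for LoRA to start learning, and the gain is governed by the exponent of the number of fresh candidates. We obtained the threshold as a function of this exponent, together with the growth of the overlap that precedes it. Two questions remain open here: whether revisiting a fixed pool changes the constant, and what replaces $\tau$ at higher rank.

## A Derivation of the lower bounds

Fix $0<\gamma<\infty$, $\alpha<\min\{\alpha_{\rm pas},\alpha_\gamma\}$ and a learner. For small $\eta,\delta>0$ set
$$r=D^{-\delta/20},\qquad\omega_t=\omega(t/D),\qquad\bar q_t=D^{\delta-1}\omega_t^{\,P},\qquad P=(1+4\eta)\frac2\tau\log K .$$
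Since $d(\alpha)>0$, we may assume $\bar q_n\le D^{-\delta}$ and $(1+\eta)\alpha\lambda<1$. All estimates are uniform in the learner and in $t\le n$.

We show that the top eigenvalue of the posterior covariance stays below $\bar q_t$. Its eigenvector satisfies a linear equation, up to the nonlinear part of the score. Section A.5 bounds this nonlinear part, Section A.6 analyzes the linear equation, and Section A.7 combines the two.

### A.1 The output channel

Let $p(y|\chi)$ be the density of (1), let $p_\circ$ be its Gaussian average, and let $\psi=\nabla_\chi\log p$. Since $p$ is bounded and $p_\circ(y)\ge ce^{-C|y|^2}$,
$$\mathbb E[e^{|\chi|^2/4}\mid y]\le Ce^{C|y|^2}.\tag{A.1}$$
Hence all conditional moments of $\chi$ grow polynomially in $y$.

Integration by parts gives $\mathbb E[(\chi-\psi)\chi^\top|y]=I$, so $\mathbb E[\psi\chi^\top|y]=\Gamma$. By Cauchy–Schwarz it also gives $\|(I+\Gamma)^{-1}\|\le\mathbb E[|\chi-\psi|^2|y]$, which grows polynomially. Define
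$$\Theta(y)=(I+\Gamma)^{-1}\Gamma,\qquad\varphi(y,\chi)=\psi-\Theta\chi .\tag{A.2}$$
Then $\varphi$ is odd in $\chi$ and $\mathbb E[\varphi\chi^\top|y]=0$.

For an unselected pair $(G,y)$ and a fixed $x$, decomposing $x$ along $w$ gives
$$\mathbb E[(Gx)^\top\hat\Gamma(y)Gx\mid w]=\hat\lambda(x\cdot w)^2,\qquad\hat\lambda=\mathbb E\operatorname{Tr}\Gamma\hat\Gamma>0.\tag{A.3}$$

### A.2 Coupling, killing and auxiliary labels

Given the past and $w$, the selected $X_s$ has a law $\rho_s$ that does not depend on $w$. By a union bound its density $F_s$ with respect to the Gaussian law is at most $K$.

We use Föllmer's representation [19, Theorem 2 and its proof]. There are a Brownian motion $g$ and an adapted drift $u$ such that, with $\mathcal E=\int_0^1|u|^2$,
$$X_s=g_1+\int_0^1u,\qquad\log F_s(X_s)=\int_0^1u\cdot\mathrm dg+\frac{\mathcal E}2,\qquad\mathbb E\,\mathcal E=2\,\mathbb E\log F_s(X_s).$$
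Since $\mathbb E\exp(-\frac12\int u\cdot\mathrm dg-\mathcal E/8)\le1$ and $F_s\le K$, we get $\mathbb Ee^{\mathcal E/8}\le\sqrt K$.

Put $G_s=g_1$ and $U_s=X_s-G_s$. Let $\mathcal F_t$ contain the learner's history and $G_1,\dots,G_t$. Then $G_s$ is standard Gaussian given $\mathcal F_{s-1}$ and $w$, and
$$W_s=\mathbb E[U_s^\top U_s|\mathcal F_{s-1}]\ \text{ has trace at most }2\log K,\qquad\|U_s\|_F\le\log D\ \text{ w.o.p.}$$
Symbols $X,G,U,\psi,\varphi$ without an index denote stacks over $s\le t$, and $\Theta$ is block diagonal. The density bound gives $\|X\|,\|G\|\lesssim\sqrt D$ w.o.p.

**Killing.** Let $Y=\{|y|\le\log^3D\}$ and
$$\kappa_t(v)=\exp\big(-D^{\delta/2-1}|Uv|^2\big)\prod_{s\le t}1_Y(y_s).$$
After each label we randomly kill the experiment, so that it survives step $t$ with probability $\kappa_t(w)$. Write $\mathbb E_t[\cdot]=\mathbb E[\kappa_t(w)\,\cdot]$. Statements made w.o.p. at time $t$ refer to this sub-probability measure.

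**Auxiliary labels.** Let $\tilde\varphi=\varphi\,1_Y1_{|\chi|\le\log^4D}$. Choose $\vartheta=(\log D)^{-C}$ so that $\vartheta\sqrt T|\tilde\varphi|\le1/\log D$. For each $s$ draw $\zeta_s\in\{\pm1\}^T$, hidden from the learner, with probabilities $2^{-T}(1+\vartheta\zeta\cdot\tilde\varphi(y_s,X_sw))$. Its mean is $\vartheta\tilde\varphi$. Put
$$\ell(y,\zeta|\chi)=1_Y(y)\big(1+\vartheta\zeta\cdot\tilde\varphi(y,\chi)\big)\frac{p(y|\chi)}{p_\circ(y)},\qquad Z^+=\int\kappa_t(v)\prod_{s\le t}\ell(y_s,\zeta_s|X_sv)\,\pi(\mathrm dv).$$
Let $\mu^+$ be the normalized measure in this integral, $\langle\cdot\rangle^+$ its average, and $\Sigma^+=\langle vv^\top\rangle^+$. The same objects with $\vartheta=0$ are $Z,\mu,\langle\cdot\rangle,\Sigma_t$. We write $R=v\cdot v'$ for two independent samples.

Under the reference law $\mathbb P^\circ$, the pairs $(y_s,\zeta_s)$ are drawn from $p_\circ\otimes\text{uniform}$, independently of everything before them. The triples $(G_s,y_s,\zeta_s)$ are then i.i.d. Bayes' rule reads
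$$\mathbb E_tf(w,\text{data})=\mathbb E_t\langle f\rangle^+=\mathbb E^\circ[Z^+\langle f\rangle^+],$$
and likewise without the auxiliary labels. Define $q_t=\mathbb E_t\|\Sigma_t\|$. Since $\kappa_t$ decreases in $t$, for $s\le t$
$$\max\{\mathbb E_t|U_sw|^2,\ \mathbb E_t\,w^\top W_sw\}\le\mathbb E_{s-1}\operatorname{Tr}W_s\Sigma_{s-1}\le2q_{s-1}\log K.\tag{A.4}$$

**Hermite expansion.** Write $\ell=\sum_j\ell_j$, with $\ell_j$ of Hermite degree $j$ in $\chi$. Let $c_j$ be the squared norm of $\ell_j$ under the Gaussian and reference laws. Then:

- By parity, $\ell_0=1_Y$ and $\ell_2=\frac12 1_Y\operatorname{Tr}\Gamma(\chi\chi^\top-I)$. Hence $c_2\le\lambda/2$.
- The coefficient $c_1$ is negligible, by $\mathbb E[\varphi\chi^\top|y]=0$ and (A.1).
- Each Hermite coefficient is $1_Y$ times the conditional expectation of a unit-norm polynomial. Hence $c_j\le\binom{T+j-1}j\le T^j$.
- We have $\sum_jc_j\le4\sup p\cdot\operatorname{vol}(Y)\lesssim1$.

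### A.3 Overlaps are polynomially small

Let $\bar\Phi$ be $\Phi$ composed with the projection onto the ball of radius $\log D$. Define the probability measure
$$\bar\mu_{G,y}(\mathrm dv)\propto\exp\Big(-\sum_{s\le t}\frac{|y_s-\bar\Phi(G_sv)|^2}{4\Delta_*}\Big)\pi(\mathrm dv).$$
The pairs $(G_s,y^0_s)$ with $y_s^0=\Phi(G_sw)+\xi_s$ form an unselected sample.

**Lemma 1.** *For every $r_0\in(0,1)$ there is $c>0$ such that $\bar\mu_{G,y^0}\{|v\cdot w|>r_0\}\le e^{-cD}$ w.o.p.*

*Proof.* In $y^0$, replace $\Phi$ by $\bar\Phi$ and project each $\xi_s$ onto the ball of radius $\log D$. W.o.p. this changes nothing. For fixed $w$, the logarithm $f$ of the mass in question is now a function of Gaussian variables with Lipschitz constant $\lesssim\sqrt D$. Its law does not depend on $w$. So $|f-\mathbb Ef|\le D^{2/3}$ w.o.p.

Suppose $\mathbb Ef\ge-o(D)$ along a subsequence, for some $t=t(D)\le n$. Then a list of $e^{o(D)}$ samples from $\bar\mu_{G,y^0}$ contains a vector with $|v\cdot w|>r_0$, with probability tending to one.

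Take $(\alpha'-\alpha)D$ more unselected labels, where $\alpha<\alpha'<\alpha_{\rm pas}$. Maximize the empirical version of (A.3) over the list. Its summands are subexponential, so by Bernstein's inequality and a union bound the maximizer has overlap at least $r_0/2$ with probability tending to one. This contradicts $\alpha'<\alpha_{\rm pas}$. ∎

**Lemma 2.** *W.o.p. $\langle1_{|R|>r}\rangle^+$ is negligible, and the eigenvalues of $\Sigma^+$ above $D^{\delta/2-1}$ sum to at most $9r$. The same holds for $\vartheta=0$.*

*Proof.* Choose $r_0\le1/(2T)$ with $\alpha(\lambda+4T^3r_0)<1$. Let $\mathcal G$ be the set of $v$ such that $|Uv|^2\le D^{1-\delta/3}$ and $|X_sv|,|G_sv|\le\log D$ for all $s\le t$. Then $w\in\mathcal G$ w.o.p., by the killing and the density bound.

On $\mathcal G$ we have $\sum_s|U_sv|\lesssim D^{1-\delta/6}$. For $y\in Y$, $\log\ell$ has Lipschitz constant $\lesssim1$ on the ball of radius $\log D$. Hence on $\mathcal G$
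$$\prod_s\ell(y_s,\zeta_s|X_sv)\le e^{D^{1-\delta/7}}\prod_s\ell(y_s,\zeta_s|G_sv).\tag{A.5}$$

*Overlaps up to $r_0$.* By Mehler's formula, the reference expectation of $\prod_s\ell(\cdot|G_sv)\ell(\cdot|G_sv')$ is $(\sum_jc_jR^j)^t$. For $|R|\le r_0$ this is at most $2\exp(n(\lambda/2+2T^3r_0)R^2)$. Under $\pi^{\otimes2}$, the density of $R$ is at most $\frac12\sqrt D\,e^{-(D-3)R^2/2}$. The integral over $r<|R|\le r_0$ is therefore at most $2\sqrt De^{-cDr^2}$.

Also $Z^+\ge e^{-\sqrt D}$ w.o.p., because $\mathbb E_t1_{Z^+<a}\le a$. By Bayes' rule, (A.5) and Markov's inequality, the pairs in $\mathcal G^2$ with $r<|R|\le r_0$ have posterior mass at most $e^{-c'Dr^2}$ w.o.p.

*Overlaps above $r_0$.* Let $\bar Z$ be the likelihood ratio of $(G,y)$ for the passive model with link $\bar\Phi$ against $\mathbb P^\circ$. Since $\mathbb E^\circ\bar Z=1$, we have $Z^+\ge e^{-\sqrt D}\bar Z$ w.o.p. The auxiliary labels contribute a factor of at most $e^{n/\log D}$. So (A.5) gives $\mu^+\le e^{o(D)}\bar\mu_{G,y}$ on $\mathcal G$.

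Moreover $\sum_s|y_s-y^0_s|\lesssim D^{1-\delta/6}$ w.o.p., so $\bar\mu_{G,y}\le e^{o(D)}\bar\mu_{G,y^0}$. By Lemma 1, $w$ lies w.o.p. in
$$\mathcal G'=\big\{v\in\mathcal G:\ \mu^+\{v'\in\mathcal G:|v\cdot v'|>r_0\}\le e^{-cD/2}\big\}.$$
By Bayes' rule and Markov's inequality, the complement of $\mathcal G'$ has negligible posterior mass w.o.p. Combining the two ranges,
$$(\mu^+)^{\otimes2}\{v,v'\in\mathcal G',\ |R|>r\}\le e^{-D^{1-\delta/8}}.$$
This proves the first claim.

*Eigenvalues.* The eigenvalues above $D^{\delta/2-1}$ span a space $E$ of dimension $k\le D^{1-\delta/2}$. For a unit vector $u$, two samples from $\mu^+$ conditioned on $\mathcal G'\cap\{u\cdot v\ge\sqrt{2r}\}$ have mean overlap at least $2r$. They thus have $R>r$ with probability at least $r$. So this set has squared mass at most $r^{-1}e^{-D^{1-\delta/8}}$.

Sum over a $\frac12$-net of the unit sphere of $E$, of size $5^k$. The projection of $v$ on $E$ then has squared norm at most $8r$, outside a set of negligible mass. ∎

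### A.4 The predictive law of a label

For a fixed probability measure on the sphere, put $h(X)=\langle\ell(\cdot|Xv)\rangle-1_Y$ and $h_j(X)=\langle\ell_j(\cdot|Xv)\rangle$. Let $\|\cdot\|_\circ$ be the $L^2$ norm under the reference law of one label.

**Lemma 3.** *Suppose $\langle1_{|R|>r}\rangle$ is negligible and $X$ has density at most $K$. Then $\|h(X)\|_\circ\le r^{1/2}$ w.o.p., and*
$$\mathbb E\|h(X)-h_2(X)\|_\circ^2\lesssim r\langle R^2\rangle+D^{-2}.$$

*Proof.* For Gaussian $X$ the $h_j$ are orthogonal, and $\mathbb E\|h_j\|_\circ^2=c_j\langle R^j\rangle$. Under the given law, the terms with $j>J$ thus have total mean square $\lesssim K(r^J+\text{negligible})$. For large fixed $J$ this is below any prescribed power of $D$.

For $j\le J$, Gaussian hypercontractivity bounds the $L^k$ norm of $\|h_j\|_\circ$ under the given law by $K^{1/k}k^{j/2}(c_j\langle R^j\rangle)^{1/2}$. Taking $k=\log D$ gives the second claim. Taking $k$ large and fixed, Markov's inequality gives the first. ∎

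### A.5 The nonlinear part of the score

The auxiliary labels are strongly correlated with $\varphi$. We show that the data nevertheless say little about them. This forces the posterior second moment of $\varphi$ to be small in every direction.

**Lemma 4.** *If $q_s\le\bar q_s$ for all $s<t$, then $\mathbb E_t\|\langle\varphi\varphi^\top\rangle\|\lesssim rD\bar q_t$, where $\varphi=(\varphi(y_s,X_sv))_{s\le t}$.*

*Proof.* Define the $\mathcal F_{s-1}$-measurable kernel
$$k_s(v,v')=\int\rho_s(\mathrm dX)\,\mathbb E^\circ[\ell(y,\zeta|Xv)\ell(y,\zeta|Xv')].$$
Under $\mathbb P^\circ$, the product $\prod_s\ell(\cdot|X_sv)\ell(\cdot|X_sv')/k_s(v,v')$ is a martingale of mean one. Integrate it against $e^{(D-3)R^2/2}\pi^{\otimes2}$, which has mass at most $\sqrt D$. Using $\kappa_t\le1$, Jensen's inequality and $\log k\le k-1$, we obtain
$$\mathbb E_t[Z^+e^{\Xi}]\le\sqrt D,\qquad\Xi=\frac{D-3}2\langle R^2\rangle^+-\sum_{s\le t}(\langle k_s\rangle^+-1).\tag{A.6}$$

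We bound $\Xi$ from below on the event $\Omega$ of Lemma 2. Hold $\mu^+$ fixed, and let $(X',G',U')$ be a new draw from the coupling of step $s$. Then
$$\langle k_s\rangle^+-1\le\mathbb E\|h(X')\|_\circ^2+p_\circ(Y^c),\qquad\mathbb E\|h_2(G')\|_\circ^2\le\tfrac\lambda2\langle R^2\rangle^+ ,$$
and
$$\|h_2(X')-h_2(G')\|_\circ\le C\|U'\Sigma^+X'^\top+G'\Sigma^+U'^\top\|_F .$$

Split $\Sigma^+=\Sigma_{>}+\Sigma_{<}$ at the eigenvalue $D^{\delta/2-1}$. Then $\operatorname{Tr}\Sigma_>\le9r$ and $\|\Sigma_<\|_F^2\le D^{\delta/2-1}$. We have
$$\|U'\Sigma^+X'^\top\|_F\le\|U'\Sigma_>^{1/2}\|_F\|X'\Sigma_>^{1/2}\|_F+\|U'\|_F\|X'\Sigma_<\|_F .$$
For a fixed matrix $B$, $\|X'B\|_F\le\|B\|_F\log D$ w.o.p. The same bounds hold with $G'$ in place of $X'$. With Lemma 3 and Young's inequality this gives
$$\langle k_s\rangle^+-1-(1+\eta+o(1))\tfrac\lambda2\langle R^2\rangle^+\lesssim r\operatorname{Tr}W_s\Sigma^++D^{\delta/2-1}.$$
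Since $(1+\eta)\alpha\lambda<1$, the terms in $\langle R^2\rangle^+$ contribute nonnegatively to $\Xi$. By (A.4),
$$\mathbb E_t[-\Xi\,1_\Omega]\lesssim rD\bar q_t+D^{\delta/2}\lesssim rD\bar q_t .$$

Let $\mathcal I=\log(Z^+/Z)$, so that $|\mathcal I|\le n$. Pointwise,
$$\mathcal I+\Xi\le\log\sqrt D+Z^+e^\Xi/\sqrt D+1/Z .$$
By (A.6) and $\mathbb E_t[1/Z]\le1$, we conclude that $\mathbb E_t\mathcal I\lesssim rD\bar q_t$.

Now $\mathbb E_t\mathcal I=\mathbb E_t\mathrm{KL}$, where KL is the divergence from the uniform law of the law of $\zeta$ given $\mathcal F_t$ and survival. For a unit vector $a$, uniform signs satisfy $\mathbb Ee^{(a\cdot\zeta)^2/4}\le\sqrt2$. Jensen's inequality and the entropy inequality give, for all such $a$,
$$\vartheta^2\langle(a\cdot\tilde\varphi)^2\rangle\le\mathbb E[(a\cdot\zeta)^2\mid\mathcal F_t,\text{survival}]\le4\,\mathrm{KL}+2 .$$
Finally, $\mathbb E_t\langle|\varphi-\tilde\varphi|^2\rangle$ is negligible. ∎

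### A.6 The linear part of the score

Let $\Gamma_s=\Gamma(y_s)1_Y(y_s)$. Starting from $A_0=I$ and $B_0=0$, define
$$A_s=A_{s-1}+\tfrac1DA_{s-1}G_s^\top\Gamma_sG_sA_{s-1},\qquad B_s=B_{s-1}+\tfrac1DA_{s-1}G_s^\top\Gamma_sN_s,$$
where $N_s=G_sB_{s-1}+U_s$. Below, a bound $D^{o(1)}$ means that the bound $D^\epsilon$ holds w.o.p. for each fixed $\epsilon>0$.

**Lemma 5.** *W.o.p. $\|A_t\|\le D^{o(1)}$, and there is a block-diagonal $\tilde\Theta$ with $\|\tilde\Theta-\Theta\|\lesssim r^{1/3}$ such that*
$$A_t=(I-G^\top\tilde\Theta G/D)^{-1},\qquad B_t=A_tG^\top\tilde\Theta U/D.\tag{A.7}$$
*Moreover, w.o.p., simultaneously for all $x\in\mathbb R^D$,*
$$|B_tx|^2\le(1+\eta)\frac{\|\Lambda\|}D\sum_{s\le t}e^{C(t-s)/D}\omega_s|U_sx|^2+o(1)|x|^2.\tag{A.8}$$

*Proof.* Freeze all processes when the experiment is killed. Given $\mathcal F_{s-1}$, survival so far and $(X_s,G_s)$, the label $y_s$ has density $1+h(X_s)$ on $Y$ relative to $p_\circ$. Lemmas 2 and 3 with $\vartheta=0$ show that w.o.p. each fixed conditional moment of $\Gamma_s$ is within $O(r^{1/2})$ of its reference value.

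*Traces of $A$.* Write $a_j=\operatorname{Tr}A^j/D$, $\bar a_j=\operatorname{Tr}|A|^j/D$ and $V^{(j)}=G_sA_{s-1}^jG_s^\top/D$. Fix a large even $k$, and stop if $a_2>2\omega_n$ or $a_k>\log D$. Before stopping, $\|A\|\le D^{2/k}$.

Gaussian quadratic-form bounds give $V^{(j)}=a_jI+O(D^{-1/3})$ w.o.p. for $j=1,2$. For every fixed $j$, $\|V^{(j)}\|/\bar a_j$ has bounded moments and is $\lesssim1$ w.o.p.

The increment of $Da_j$ is a finite sum of terms
$$\operatorname{Tr}\big(\Gamma_sV^{(j_1)}\cdots\Gamma_sV^{(j_i)}\big),\qquad1\le i\le j,\quad j_l\ge2,\quad\textstyle\sum_lj_l=j+i .$$
For $j\in\{1,2,k\}$ their conditional means are as follows.

- For $i=1$, the mean is $\lesssim r^{1/2}D^{2/k}$ in absolute value, since $\mathbb E^\circ\Gamma=0$.
- For $i=j=2$, it is $\lambda a_2^2+O(r^{1/3})$.
- For $j=k$ and $i\ge2$, it is at most $C\prod_l\bar a_{j_l}\le C(1+a_k)$. Here we interpolate each $\bar a_{j_l}$ between $a_2$ and $a_k$, and use $\sum_l(j_l-2)\le k-2$.

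All increments of these $a_j$ are $\lesssim D^{2/k-1}$ w.o.p. Azuma's and Gronwall's inequalities give, w.o.p.,
$$a_1=1+O(r^{1/3}),\qquad a_2=\omega_t+O(r^{1/3}),\qquad a_k=O(1).$$
So the stopping does not occur, and $\|A_t\|\le D^{2/k}$ with $k$ arbitrary.

*Closed forms.* Set $\tilde\Theta_s=(I+\Gamma_sV^{(1)})^{-1}\Gamma_s$. It is close to $\Theta(y_s)$ as claimed, since $V^{(1)}=I+O(r^{1/3})$ and $\|\Gamma\|,\|(I+\Gamma)^{-1}\|\lesssim1$ on $Y$. Direct multiplication gives
$$A_s\big(A_{s-1}^{-1}-G_s^\top\tilde\Theta_sG_s/D\big)=I,\qquad A_sG_s^\top\tilde\Theta_s=A_{s-1}G_s^\top\Gamma_s .$$
Then (A.7) follows by induction. In particular $\|B_t\|_F\le D^{o(1)}$.

*The Gram matrix of $B$.* Let $S_s=B_s^\top B_s$ and $L_s=G_sA_{s-1}B_{s-1}$. Then
$$D(S_s-S_{s-1})=L_s^\top\Gamma_sN_s+N_s^\top\Gamma_sL_s+N_s^\top\Gamma_sV^{(2)}\Gamma_sN_s .$$
This has Frobenius norm at most $D^{o(1)}$. Its mean over $y_s$ is $\omega_sN_s^\top\Lambda N_s$, up to an error of Frobenius norm $r^{1/3}D^{o(1)}$. Furthermore
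$$N_s^\top\Lambda N_s\preceq\|\Lambda\|\big((1+\eta)U_s^\top U_s+(1+\eta^{-1})B_{s-1}^\top G_s^\top G_sB_{s-1}\big),$$
and the last matrix has conditional mean $TS_{s-1}$.

We apply Azuma's inequality in Hilbert space [20] to both centered sums: a martingale with $n$ increments of norm at most $a$ exceeds $x$ with probability at most $2e^{-x^2/(2na^2)}$. This gives, w.o.p.,
$$S_t\preceq(1+\eta)\frac{\|\Lambda\|}D\sum_{s\le t}\omega_sU_s^\top U_s+\frac CD\sum_{s<t}S_s+o(1)I .$$
Gronwall's inequality for $x^\top S_tx$ gives (A.8). ∎

### A.7 Growth of the posterior covariance

We prove $q_t\le\bar q_t$ by induction, starting from $q_0=1/D$. Let $u$ be a top unit eigenvector of $\Sigma_t$, and put
$$f(v)=\frac{u\cdot v}{\|\Sigma_t\|^{1/2}},\qquad m=\langle fv\rangle .$$
Then $\langle f^2\rangle=1$ and $|m|^2=\|\Sigma_t\|\ge1/D$.

The tangential gradient on the sphere satisfies $\int\nabla_Sg\,\mathrm d\pi=(D-1)\int gv\,\mathrm d\pi$. Apply this to $f$ times the density of $\mu$. The logarithm of that density has Euclidean gradient $X^\top\psi-2D^{\delta/2-1}U^\top Uv$. We obtain $Dm=G^\top\langle f\psi\rangle+e_0$, where by Cauchy–Schwarz
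$$|e_0|^2\le C\big(D+\langle|U^\top\psi|^2\rangle+\langle(\psi\cdot Xv)^2\rangle+D^{\delta-2}\|U\|_F^4\big).$$
At $v=w$, both $U^\top\psi$ and $\psi\cdot Xw$ are martingales under the original law, because a score has conditional mean zero. Their increments have second moments $\lesssim1$. Hence $\mathbb E_t|e_0|^2\lesssim D$.

By (A.2), $\langle f\psi\rangle=\Theta Xm+\langle f\varphi\rangle$. Inserting $X=G+U$ and using (A.7),
$$m=B_tm+\frac{A_t}D\Big(G^\top(\Theta-\tilde\Theta)Xm+G^\top\langle f\varphi\rangle+e_0\Big).$$
We bound the terms on the overwhelming event of Lemma 5. Its complement contributes negligibly, since $|m|\le1$.

- The term containing $\Theta-\tilde\Theta$ has norm $o(1)|m|$.
- Since $|\langle f\varphi\rangle|^2\le\|\langle\varphi\varphi^\top\rangle\|$, Lemma 4 bounds the mean square of the last two terms by $D^{o(1)}(r\bar q_t+1/D)=o(\bar q_t)$.
- For $B_tm$ we use (A.8), then $|U_sm|^2\le\langle|U_sv|^2\rangle$, and then (A.4).

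Together these give
$$q_t\le(1+2\eta)\frac{2\|\Lambda\|\log K}D\sum_{s\le t}e^{C(t-s)/D}\omega_s\bar q_{s-1}+o(\bar q_t).$$
Because $\omega'=\lambda\omega^2$ and $\omega\ge1$, the derivative of $e^{-Ca}\omega(a)^P$ is at least $(P\lambda-C)e^{-Ca}\omega(a)^{P+1}$. So the sum, divided by $D$, is at most $(1+o(1))\bar q_t/(P\lambda)$. Since $P\lambda=(1+4\eta)\,2\|\Lambda\|\log K$, we get $q_t\le\bar q_t$. This closes the induction.

By (A.4), the probability of being killed is at most
$$D^{\delta/2-1}\cdot2n\bar q_n\log K+\text{negligible}\lesssim D^{-\delta/2}.$$
Also $\mathbb E_no_w^2\le q_n$. Hence, with probability tending to one,
$$o_w^2\le D^\delta\bar q_n=D^{-d(\alpha)+2\delta+O(\eta)+o(1)}.$$
As $\eta$ and $\delta$ are arbitrarily small, this proves the impossibility statements of Results 1 and 2. ∎

## B Analysis of the selection procedure

The bound $\alpha_{\rm act}\le\alpha_{\rm pas}$ is immediate. For Algorithm 1 we may assume $\alpha<\alpha_0$, leaving any further labels unused. We choose $\eta$ first, then $\beta$ and $\hat\Gamma$, and $\varepsilon$ last. Constants in $O(\varepsilon)$ may depend on the earlier choices. Put
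$$\lambda_1=e^\top\mathbb E[\Gamma\hat\Gamma]e,\qquad\lambda_2=\mathbb E|\hat\Gamma e|^2,\qquad\lambda_e=\lambda_1^2/\lambda_2 .$$
We take $\hat\Gamma$ close enough to $\Gamma$ that $\lambda_1>0$ and $\lambda_e\ge(1-\eta)\|\Lambda\|$.

### B.1 One round

**Lemma 6.** *Let $m=u\cdot w$ satisfy $0<m\bar s=O(\varepsilon)$, and let $D/\log^2D\le b\le D$. Then w.o.p.*
$$\Psi=m\bar s\sqrt{\lambda_eb/D}\,\big(w+O(\varepsilon)\big)+(1+O(\varepsilon))\nu+\mathrm{err}.$$
*Here $\nu\sim\mathcal N(0,I_D/D)$ is independent of $w$ and the past, and $\mathbb E|\mathrm{err}|^2=O(1/D)$. The first $O(\varepsilon)$ is a vector and the second is a scalar.*

*Proof.* Write $w=mu+\sqrt{1-m^2}\,w_\perp$. Selection affects only $e^\top Xu$. So $g=Xw_\perp$ is standard Gaussian and independent of $x=Xu$. The restriction of $X$ to $\{u,w\}^\perp$ is Gaussian and independent of $(g,x,y)$. Thus
$$\sqrt{b\lambda_2D}\,\Psi=\Big(\sum_ig_i^\top\hat\Gamma(y_i)e\Big)w_\perp+\Big(D\sum_i|\hat\Gamma(y_i)e|^2\Big)^{1/2}\nu_\perp ,$$
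where $\nu_\perp$ is the projection of $\nu$ on $\{u,w\}^\perp$.

Let $J(a)$ be the mean of $g^\top\hat\Gamma(y)e$ when $\chi=\sqrt{1-m^2}\,g+a$. It is odd. Differentiating the Gaussian density shows that it has bounded derivatives, and that $\nabla J(0)=\mathbb E[\Gamma\hat\Gamma]e+O(m^2)$. Since $\mathbb Ex=\bar se$ and $\mathbb E|x|^3=O(\bar s^3)$,
$$\mathbb EJ(mx)=m\bar s\lambda_1(1+O(\varepsilon)).$$
The first sum has variance $O(b)$. The second equals $b\lambda_2(1+O(\varepsilon))$ w.o.p., by Hoeffding's inequality. We put the fluctuation of the first sum and the two-dimensional vector $\nu-\nu_\perp$ into err. ∎

There are $O(\log D)$ rounds. By Chebyshev's inequality, all their errors are at most $D^{-1/2}\log^{2/3}D$ with probability tending to one.

Replacing $w$ by $-w$ if needed, the random start has $m\ge D^{-1/2}\log^{-1/4}D$ with probability tending to one. Each round of step 1 multiplies $m$ by a factor of order $\sqrt{\log D}$, up to an additive $O_{\mathbb P}(D^{-1/2})$. After step 1, therefore, $m\ge cD^{-1/2}\log^{5/4}D$ and $m\lesssim D^{-1/2}$.

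### B.2 The gain from earlier labels

Within a block, the $G_i$ are i.i.d. standard Gaussian and independent of $A$ and $w$. Let $H^0$ be $H$ computed with the labels $y_i^0=\Phi(G_iw)+\xi_i$. Both matrices have bounded norm w.o.p. So does $A$, since the number of blocks is fixed.

By (A.3) and the law of large numbers,
$$w^\top AH^0Aw=\beta\hat\lambda(w^\top Aw)^2+o_{\mathbb P}(1).$$
Let $\hat\lambda'=\mathbb E\operatorname{Tr}\hat\Gamma^2$. We expand the square and use that $\mathbb EH^0$ has rank one and bounded norm. Only pairs of identical samples contribute to the increment, and
$$\tfrac1D\mathbb E\|A+AH^0A\|_F^2=\tfrac1D\|A\|_F^2+\beta\hat\lambda'\big(\tfrac1D\|A\|_F^2\big)^2+o(1).$$
Replacing one sample changes this squared norm by $O(1)$ in $L^2$. By the Efron–Stein inequality its variance is $O(D)$.

The shift $(X_i-G_i)w$ has conditional moments of order $\varepsilon$. By Azuma's inequality, $\sum_i\|\hat\Gamma(y_i)-\hat\Gamma(y^0_i)\|_F^2=O(\varepsilon^2D)$ w.o.p. This gives $\|H-H^0\|_F=O(\varepsilon\sqrt D)$. By Cauchy–Schwarz it also gives $w^\top A(H-H^0)Aw=O(\varepsilon)$ with probability tending to one.

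Consequently, in block $l$ the pair $(w^\top Aw,\|A\|_F^2/D)$ is within $O(\varepsilon)$ of $(a_l,f_l)$, where
$$a_{l+1}=a_l+\beta\hat\lambda a_l^2,\qquad f_{l+1}=f_l+\beta\hat\lambda'f_l^2,\qquad a_0=f_0=1.\tag{B.1}$$
These are Euler schemes for $\omega'=\lambda\omega^2$ with perturbed coefficients. For $\beta$ small and $\hat\Gamma$ close to $\Gamma$, the ratio $\hat\omega_l=a_l^2/f_l$ is at least $(1-\eta)\,\omega((l+1)\beta)$. In block $l$ we use rounds of size
$$b=\Big\lceil\frac{\eta D}{\hat\omega_l\lambda_e\bar s^2}\Big\rceil.\tag{B.2}$$

### B.3 Growth of the overlap

Let $m_0,m_1,\dots$ be the overlaps within a block. Put $\theta=\sqrt{1+\eta}$ and $x_j=\sum_{i<j}\theta^im_i$. Suppose that $m_i\ge D^{-1/2}\log D$ and $m_i\bar s\le2\varepsilon$ for $i<j$. The noises $\nu$ are independent of $A$ and $w$, so Lemma 6 gives, after $j$ rounds,
$$w^\top Ah=(1+O(\varepsilon))\,a_l\sqrt{\eta/\hat\omega_l}\;x_j,\qquad|Ah|^2=(1+O(\varepsilon))f_l\frac{\theta^{2j}-1}\eta .$$
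Therefore
$$m_j=(1+O(\varepsilon))\frac{\eta\,x_j}{\sqrt{\theta^{2j}-1}}.$$
This implies $m_j\le C\max_{i<j}m_i$ and $x_{j+1}\ge(1+\eta-O(\varepsilon))x_j$. For small $\varepsilon$ we deduce
$$m_j^2\ge c\,m_0^2\,e^{(1-\eta)\eta j}.$$
The constant $c$ is lost once per block, so the assumed lower bound on the $m_i$ persists.

A block has $\lfloor\beta D/b\rfloor$ rounds, and $\bar s^2=(2\gamma+o(1))\log D$. Unless step 4 stops the algorithm, $\log m^2$ increases in total by at least
$$(1-O(\eta))\,2\gamma\|\Lambda\|\log D\int_0^\alpha\omega(a)\,\mathrm da=\big(1-d(\alpha)-O(\eta)\big)\log D .$$

By Chebyshev's inequality, all estimates in step 4 are accurate to $D^{-1/5}$ with probability tending to one. So every round of step 2 has $m\bar s\le2\varepsilon$, as assumed. If the algorithm stops, its iterate satisfies $\varepsilon/2\le m\bar s\le C\varepsilon$. Lemma 6 with $b=\eta D$ then shows that the output has overlap at least a positive constant.

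If the algorithm does not stop, its output has $o_w^2\ge D^{-d(\alpha)-O(\eta)}$. This proves the remaining half of Result 2. For $\alpha>\alpha_\gamma$ and small $\eta$ this bound exceeds one, so the algorithm stops with probability tending to one. This completes the proof of Result 1. ∎

## C Details on the passive threshold

Let $c_j$ now be the squared Hermite norms of the untruncated ratio $p/p_\circ$, and let $F(R)=\sum_jc_jR^j$. As in Section A.2, $c_0=1$, the odd terms vanish, $c_2=\lambda/2$, and
$$c_{2k}\le\binom{T+2k-1}{2k}=\prod_{i<k}\frac{t_i+i}{i+1},\qquad t_i=T+\frac{T(T-1)}{4i+2}.$$

Suppose $F(R)\le(1-R^2)^{-a}$ and $2a\alpha<1$. The prior density of $R$ is proportional to $(1-R^2)^{(D-3)/2}$. So $\mathbb E_{\pi^{\otimes2}}[F(R)^n1_{|R|>r_0}]$ is exponentially small for each $r_0>0$. The argument for small overlaps in Lemma 2 then gives $\mathbb E\langle R^2\rangle\to0$. Since $\mathbb Eo_w^2\le(\mathbb E\langle R^2\rangle)^{1/2}$, we conclude that $\alpha_{\rm pas}\ge1/(2a)$.

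The coefficient of $R^{2k}$ in $(1-R^2)^{-a}$ is $\prod_{i<k}(a+i)/(i+1)$. As the $t_i$ decrease, $a=t_0=T(T+1)/2$ is always admissible.

For $a=\lambda/2$ the coefficients of $R^2$ agree. Condition (2) reads $a(a+1)\ge t_0(t_1+1)$. It handles $k=2$ and implies $a\ge t_1$, which handles all larger $k$. Hence (2) gives $\alpha_{\rm pas}\ge\alpha_0$.

Finally, let $P_\perp=I-\mathbf 1\mathbf 1^\top/T$. The matrix $\Phi(\chi)$ determines $P_\perp\chi\chi^\top P_\perp$ and $P_\perp\chi\chi^\top\mathbf 1$, and hence determines $\chi\chi^\top$ almost surely. Realize the noise as a Brownian motion at time $2\Delta_*$. Martingale convergence then gives $\Gamma\to\chi\chi^\top-I$ in $L^2$ as $\Delta_*\to0$. Thus
$$\Lambda\to\mathbb E(\chi\chi^\top-I)^2=(T+1)I_T .$$
At $\lambda=T(T+1)$, inequality (2) is strict for $T\ge2$, so it holds for all small $\Delta_*$. This proves Result 3. ∎
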